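\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{\bf A short proof of the existence of delta peaks\\
in the spectral density of large random trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the adjacency spectral density of a large uniform
random labeled tree has a delta peak at every eigenvalue of a finite tree,
with a self-averaging height and strictly localized eigenvectors. The proof
rests on an explicit basis of the eigenspaces of a rooted tree and on one
count with Cayley's formula. The same lines show that there is no other peak,
and that the height at $\lambda$ is $p-1+e^{-p}$. Here $p$ is the probability
that a critical Poisson Galton--Watson tree has an eigenvector with
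eigenvalue $\lambda$ which is non-zero at the root.
\end{abstract}

\section{Introduction}

A particle hopping on a large disordered graph can be trapped by interference
on a few nodes [Kirkpatrick and Eggarter, 1972]. If the trapping pattern
occurs with positive frequency, the spectral density acquires a delta peak.
The main result of [Golinelli, 2003] is that, for uniform random labeled
trees, this happens at every eigenvalue of a finite tree, hence on a dense
subset of the real line. The argument there grafts two copies of a finite
tree on a common node and counts the occurrences of this pattern. It bounds
the multiplicity from below. The convergence of the whole multiplicity per
node and the absence of other peaks are supported there by simulations.

Complete proofs came later, within general theories. In [Bhamidi et al.,
2012], the convergence of the density and of the multiplicities is derived
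from the local convergence to an infinite random tree, by cutting the finite
tree into a forest. A separate argument then shows that the peaks are
present. The absence of other peaks follows from [Salez, 2020], where the
atoms of infinite unimodular trees are described by means of resolvents and
mass transport. The work closest to ours is [Dadedzi and Wagner, 2024], on
random increasing trees. There the multiplicity is written as a sum of terms
$0,\pm1$ over the branches, and a general limit theorem is applied. As the
terms have both signs, positivity again needs its own argument: a node
carrying $k$ copies of a tree adds at least $k-1$ to the multiplicity of each
eigenvalue of that tree.

Our simplification is to work with an equality in place of this lower bound.
We count all the children whose branch has an eigenvector non-zero at its
root, whether or not these branches are isomorphic. Then $k\ge1$ such
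children give $k-1$ eigenvectors, and together these span the eigenspace, up
to one vector. In a large random tree $k$ is a Poisson variable, so the
height of the peak is the mean of $\max(k-1,0)$. Existence, self-averaging,
localization and the absence of other peaks are all read from one
inequality, Eq.~(\ref{eq:main}). No infinite tree, resolvent, spectral moment
or general limit theorem is needed. Besides elementary probability, we use
Cayley's formula and, only to construct the limit density, Cauchy's
interlacing theorem.

Several ingredients have a history. Differences of vectors on sibling
branches are Golinelli's construction, and they are known to give eigenbases
of regular trees [DeFord and Rockmore, 2019]. The dimension count in
Lemma~\ref{lem:basis} is implicit in the algorithm of [Jacobs and Trevisan,
2011], and it is close to the Parter--Wiener theory [Johnson et al., 2003].
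Lemma~\ref{lem:count} is classical [Grimmett, 1980; Aldous, 1991]. Both lemmas
are proved below in full. Our contribution is their combination, and the
resulting formula for the heights, which we have not met elsewhere.

The theorem is stated in Sect.~\ref{sec:def}. The basis is built in
Sect.~\ref{sec:basis}, the limit density in Sect.~\ref{sec:sd}, and the peaks
are obtained in Sect.~\ref{sec:peaks}. Appendix~\ref{sec:dense} recalls why
their positions are dense. Appendix~\ref{sec:fluct}, which the theorem does
not need, adds almost sure convergence.

\section{Definitions and generalities}
\label{sec:def}

Eigenvalues and eigenvectors of a finite tree or forest are those of its
adjacency matrix. Thus the {\em eigenspace} of $\lambda$, possibly reduced to
zero, consists of the vectors $f$ such that
$\lambda f(u)=\sum_{v\,\mathrm{adj}\,u}f(v)$ at each node $u$.

In a rooted tree, the {\em branch} $B_v$ is the subtree formed by $v$ and all
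its descendants, rooted at $v$. A {\em shape} $t$ is an isomorphism class of
finite rooted trees. It has $|t|$ nodes and $S(t)$ automorphisms fixing the
root, and we give it the {\em weight}
\begin{equation}
  w(t)=\frac{e^{-|t|}}{S(t)} .
\end{equation}
The weight $w(\A)$ of a set of shapes is the sum of the weights of its
elements.

A rooted tree is {\em $\lambda$-active} if it has an eigenvector with
eigenvalue $\lambda$ which is non-zero at the root. For $1\le K\le\infty$, let
$p_K(\lambda)$ be the total weight of the $\lambda$-active shapes with at most
$K$ nodes, and write $p(\lambda)=p_\infty(\lambda)$. Finally we put
\begin{equation}
  h(p)=p-1+e^{-p},
\end{equation}
a function which vanishes at $0$ and is strictly increasing for $p\ge0$.

\begin{theorem}
Let $T$ be chosen uniformly among the $n^{n-2}$ labeled trees on $n$ nodes.
Let $R_n(x)$ be the fraction of its eigenvalues which are at most $x$, and
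$m_n(\lambda)$ the multiplicity of $\lambda$. There are a deterministic
probability measure $\rho$, and random variables $\varepsilon_n\ge0$ with
$\E\,\varepsilon_n\to0$, such that the following holds simultaneously for all
real $x$ and $\lambda$.
\begin{itemize}
\item[(a)] {\em Limit density.} We have
  $|R_n(x)-\rho((-\infty,x])|\le\varepsilon_n$.
\item[(b)] {\em Peaks.} We have
  \[
    \rho(\{\lambda\})=h(p(\lambda))
    \qquad\text{and}\qquad
    |m_n(\lambda)/n-\rho(\{\lambda\})|\le\varepsilon_n .
  \]
  This height is positive if and only if $\lambda$ is an eigenvalue of a
  finite tree.
\item[(c)] {\em Strict localization.} The eigenspace of $\lambda$ has a basis
  in which, for every finite $K$, at least
  $n\,[h(p_K(\lambda))-\varepsilon_n]$ vectors have at most $2K$ non-zero
  coordinates. The number $h(p_K(\lambda))$ is positive as soon as $\lambda$
  is an eigenvalue of a tree with at most $K$ nodes, and it tends to the full
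  height $\rho(\{\lambda\})$ as $K\to\infty$.
\end{itemize}
\end{theorem}

Localization has to be stated for a basis, since a sum of many localized
eigenvectors is an eigenvector with a large support. Part (c) says that
eigenvectors of bounded support account for as large a fraction of each peak
as we wish.

\section{Eigenvectors of a rooted tree}
\label{sec:basis}

Fix a real number $\lambda$ and any finite tree with root $r$. We call a node
$v$ {\em active} if $B_v$ is $\lambda$-active. For each active $v$ we choose a
vector $\phi_v$ in the $\lambda$-eigenspace of $B_v$ with $\phi_v(v)=1$.
Vectors on a branch are always extended by zero outside it.

Whenever a node has active children, we select one of them whose branch has
the fewest nodes, and call it a {\em leader}. To each active node $v$ which is
not a leader we attach the vector
\begin{equation}
  \psi_v=\begin{cases}
    \phi_v-\phi_{v^*} & \text{if $v\ne r$, where $v^*$ is the leader among
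                         the siblings of $v$,}\\
    \phi_r & \text{if $v=r$.}
  \end{cases}
\end{equation}
By the choice of the leaders, $\psi_v$ has at most $2|B_v|$ non-zero
coordinates.

\begin{lemma}\label{lem:basis}
The vectors $\psi_v$ form a basis of the eigenspace of $\lambda$.
\end{lemma}

\begin{proof}
Let $E_u$ be the $\lambda$-eigenspace of $B_u$, and $E_u^0$ the subspace of
its vectors which vanish at $u$. Then
\begin{equation}\label{eq:split}
  E_u=E_u^0\oplus\mathbb{R}\phi_u\ \text{ if $u$ is active,}
  \qquad E_u=E_u^0\ \text{ otherwise.}
\end{equation}
Consider a vector $f$ on $B_u$ with $f(u)=0$. The eigenvalue equations at the
nodes other than $u$ say that, for each child $v$ of $u$, the restriction of
$f$ to $B_v$ lies in $E_v$. The equation at $u$ says that the values $f(v)$ at
the children add up to zero. Splitting each restriction by
Eq.~(\ref{eq:split}), we get
\[
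  E_u^0=\bigoplus_{v\text{ child of }u}E_v^0\ \oplus\
  \Big\{\sum_{v\text{ active child of }u}c_v\phi_v\ :\ \sum_v c_v=0\Big\}.
\]
The vectors $\psi_v$ attached to children of $u$ are a basis of the last
summand. By induction from the leaves, those attached to the nodes of $B_u$
other than $u$ are a basis of $E_u^0$. We conclude by Eq.~(\ref{eq:split}) at
$u=r$.
\end{proof}

\section{Spectral density of large random trees}
\label{sec:sd}

\subsection{Statistics of branches}

We root the random tree $T$ at a uniformly chosen node. It is then uniform
among the $n^{n-1}$ rooted labeled trees. Let $X(t)$ be the number of nodes
whose branch has shape $t$. The error term of the theorem is
\begin{equation}
  \varepsilon_n=\sum_t\,|X(t)/n-w(t)| .
\end{equation}
For every function $g$ on shapes with $|g|\le1$, it follows that
\begin{equation}\label{eq:lln}
  \Big|\frac1n\sum_{v\in T}g(B_v)-\sum_t w(t)g(t)\Big|\le\varepsilon_n .
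\end{equation}

\begin{lemma}\label{lem:count}
The weights add up to $1$, and $\E\,\varepsilon_n\to0$. For any set $\A$ of
shapes, the shapes in which no child of the root has its branch in $\A$ have
total weight $e^{-w(\A)}$.
\end{lemma}

\begin{proof}
Fix a shape $t$ with $k$ nodes, and let $n>2k$ and $j\in\{1,2\}$. Distinct
branches of equal size are disjoint. Hence a rooted labeled tree with an
ordered list of $j$ distinct branches of shape $t$ is obtained, exactly once,
by labeling $j$ copies of $t$, forming a rooted tree on the $n-jk$ other
labels, and choosing in it a parent for each copy. By Cayley's formula,
\[
  \E\Big[j!\binom{X(t)}{j}\Big]
  =\frac{n!}{(n-jk)!\,S(t)^j}\;\frac{(n-jk)^{n-jk-1+j}}{n^{n-1}}
  =\big(n\,w(t)\big)^j\,\big(1+O(1/n)\big).
\]
So $X(t)$ has mean $n\,w(t)+O(1)$ and variance $O(n)$, and
$\E|X(t)/n-w(t)|\to0$. As $\sum_tX(t)=n$, the total weight $Z=\sum_tw(t)$ is
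at most $1$.

A shape $t$ is determined by the numbers $a_s$ of children of its root whose
branch has shape $s$. We have $|t|=1+\sum_sa_s|s|$ and
$S(t)=\prod_sa_s!\,S(s)^{a_s}$, so
\begin{equation}\label{eq:poisson}
  w(t)=e^{-1}\prod_s\frac{w(s)^{a_s}}{a_s!} .
\end{equation}
The sum of this expression over the finitely supported families $(a_s)$ which
vanish on $\A$ is $e^{-1+Z-w(\A)}$. For $\A$ empty this reads $Z=e^{Z-1}$,
whose only solution is $Z=1$. The first and last claims follow.

Since $w$ and $X/n$ both have total mass $1$, we have
$\varepsilon_n=2\sum_t\max(w(t)-X(t)/n,\,0)$. The term indexed by $t$ is at
most $w(t)$ and its mean tends to zero. Dominated convergence gives
$\E\,\varepsilon_n\to0$.
\end{proof}

\subsection{The limit density}

We now prove (a), by the telescoping which [Dadedzi and Wagner, 2024] use for
multiplicities. Let $N_x(G)$ be the number of eigenvalues of a forest $G$
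which are at most $x$. By Cauchy's interlacing theorem, deleting a node lowers
$N_x$ by $0$ or $1$. So
\[
  g_x(t)=N_x(t)-N_x(t\text{ without its root})
\]
belongs to $\{0,1\}$. As $N_x$ is additive over connected components,
$\sum_vg_x(B_v)$ telescopes to $N_x(T)=nR_n(x)$. By Eq.~(\ref{eq:lln}),
\[
  |R_n(x)-R(x)|\le\varepsilon_n,
  \qquad\text{where}\quad R(x)=\sum_tw(t)g_x(t).
\]
In particular $R$ is the uniform limit of the distribution functions
$\E R_n$. It is therefore the distribution function of a probability measure
$\rho$, which proves (a). Uniform convergence also carries the jumps to the
limit:
\begin{equation}\label{eq:jump}
  \rho(\{\lambda\})=\lim_{n\to\infty}\E\,m_n(\lambda)/n .
\end{equation}

\section{Delta peaks in the spectral density}
\label{sec:peaks}

\subsection{Existence of the peaks}

Fix $\lambda$ and $K\le\infty$. Let $\A$ be the set of $\lambda$-active shapes
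with at most $K$ nodes, so that $w(\A)=p_K(\lambda)$. Let $M_K$ be the number
of basis vectors $\psi_v$ with $|B_v|\le K$. It is the number of nodes whose
branch is in $\A$, minus the number of leaders among them. As leaders have
minimal branches, there is exactly one such leader for each node having a
child with branch in $\A$. Hence
\begin{equation}\label{eq:M}
  M_K=\sum_vg(B_v),\qquad
  g(t)=\mathbf 1[t\in\A]
      -\mathbf 1[\text{a child of the root of $t$ has its branch in }\A].
\end{equation}
By Lemma~\ref{lem:count}, $\sum_tw(t)g(t)=w(\A)-(1-e^{-w(\A)})$. So
Eq.~(\ref{eq:lln}) gives
\begin{equation}\label{eq:main}
  \big|M_K/n-h(p_K(\lambda))\big|\le\varepsilon_n .
\end{equation}

For $K=\infty$ we have $M_K=m_n(\lambda)$ by Lemma~\ref{lem:basis}, and
Eqs.~(\ref{eq:jump}) and (\ref{eq:main}) give both formulas of (b). For finite
$K$, Eq.~(\ref{eq:main}) gives the count in (c), and $p_K(\lambda)$ increases
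to $p(\lambda)$ as $K\to\infty$. Finally, $h(p_K(\lambda))>0$ if and only if
$\A$ is not empty. This happens exactly when $\lambda$ is an eigenvalue of a
tree with at most $K$ nodes, because such a tree can be rooted at a node where
an eigenvector is non-zero. The theorem is proved. \qed

\subsection{Remarks on the heights}

Equation~(\ref{eq:poisson}) is the recursion which defines the law of the
Galton--Watson tree with Poisson offspring of mean $1$. Thus $p(\lambda)$ is
the probability that this tree is $\lambda$-active.

If the smallest trees with eigenvalue $\lambda$ have $d$ nodes, then
$p_d(\lambda)=\sigma e^{-d}$, where $\sigma$ is the sum of $1/S(t)$ over the
$\lambda$-active shapes with $d$ nodes. Therefore
\[
  \rho(\{\lambda\})\ge h(\sigma e^{-d})
  =\tfrac12\sigma^2e^{-2d}-\tfrac16\sigma^3e^{-3d}+\cdots
\]
We recognize the leading term in $e^{-2d}$ and the inclusion--exclusion
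correction in $e^{-3d}$ discussed in [Golinelli, 2003].

The shapes with $k$ nodes weigh $k^{k-1}e^{-k}/k!\le(2\pi k^3)^{-1/2}$ in
total, and $0\le h'\le1$. So the part of a peak not covered by (c) is bounded
uniformly in $\lambda$:
\[
  0\le\rho(\{\lambda\})-h(p_K(\lambda))\le\sqrt{2/(\pi K)} .
\]

As a check, take $\lambda=0$ and $K=\infty$. By Eq.~(\ref{eq:M}), which holds
for any rooted tree, $g(t)$ is the multiplicity of $0$ in $t$ minus its
multiplicity in $t$ without its root. As noted in [Dadedzi and Wagner, 2024],
this number is odd, since the non-zero eigenvalues of a forest come in
opposite pairs. So the root is active exactly when none of its children is,
and Lemma~\ref{lem:count} gives $p=e^{-p}$. Thus $p=0.567143\ldots$ and the
height is $2p-1=0.134286\ldots$, the value found in [Bauer and Golinelli,
2000].

\section{Conclusion}

For uniform random labeled trees, one basis and one count have given the
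following results.
\begin{itemize}
\item The spectral density converges to a deterministic limit. Its delta peaks
  are exactly at the eigenvalues of finite trees.
\item The height at $\lambda$ is self-averaging and equal to
  $h(p(\lambda))$.
\item Up to an arbitrarily small fraction, each peak is accounted for by
  eigenvectors of bounded support.
\end{itemize}
The simulations and heuristics of [Golinelli, 2003] suggest more: a total
height close to $0.19173$, a convergence rate $1/n$, an exponential upper
bound on the heights, and a description of the rest of $\rho$. These
statements are not proved there, and we do not prove them here.

\appendix

\section{The positions of the peaks are dense}
\label{sec:dense}

We follow [Bhamidi et al., 2012]. Take the rooted tree with levels
$1,\dots,\ell$ in which each node outside the last level has $b$ children. For
$\theta=j\pi/(\ell+1)$ with $1\le j\le\ell$, give the value
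$f_i=b^{-i/2}\sin(i\theta)$ to every node of level $i$. Then
$f_0=f_{\ell+1}=0$, $f_1\ne0$ and
\[
  f_{i-1}+b\,f_{i+1}=2\sqrt b\,\cos\theta\;f_i ,
\]
so $2\sqrt b\cos\theta$ is an eigenvalue. As $j$ and $\ell$ vary, these
numbers are dense in $[-2\sqrt b,2\sqrt b]$, and $b$ is arbitrary. Although we
do not need it, the eigenvalues of finite trees are known to be exactly the
totally real algebraic integers [Salez, 2015].

\section{Fluctuations}
\label{sec:fluct}

The self-averaging in (a) and (b) can be sharpened with two published results.
\begin{itemize}
\item {[Aldous, 1990]} Let $U_2,\dots,U_n$ be independent and uniform on
  $\{1,\dots,n\}$, and join each node $i\ge2$ to the node $\min(U_i,i-1)$.
  After a uniform random relabeling, the result is a uniform labeled tree.
\item {[McDiarmid, 1989]} Let $Y$ be a function of at most $n$ independent
  variables, which varies by at most $c$ when one of them is changed. Then
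  $\mathbb P(|Y-\E Y|\ge s)\le2e^{-2s^2/(nc^2)}$ for all $s>0$.
\end{itemize}
Two trees which differ only through $U_i$ coincide once node $i$ is deleted.
By interlacing, their values of $N_x$ differ by at most $1$ for every $x$. So
we may take $c=2$ for $m_n(\lambda)$, and $c=1/n$ for
$D_n=\sup_x|R_n(x)-R(x)|$. As $\E D_n\le\E\,\varepsilon_n$, we obtain
\[
  \mathbb P\big(|m_n(\lambda)-\E\,m_n(\lambda)|\ge s\big)\le2e^{-s^2/(2n)},
  \qquad
  \mathbb P\big(D_n\ge\E\,\varepsilon_n+s\big)\le2e^{-2ns^2}.
\]
Integrating the first bound shows that $m_n(\lambda)$ has variance at most
$4n$. By the second bound and the Borel--Cantelli lemma, $D_n\to0$ almost
surely, however the trees of different sizes are coupled. Since
$|m_n(\lambda)/n-\rho(\{\lambda\})|\le2D_n$, all the heights converge almost
surely as well.

\section*{References}

\begin{itemize}
\item D. Aldous, 1990, {\em The random walk construction of uniform spanning
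  trees and uniform labelled trees}, SIAM J. Discrete Math. {\bf 3},
  450--465.
\item D. Aldous, 1991, {\em Asymptotic fringe distributions for general
  families of random trees}, Ann. Appl. Probab. {\bf 1}, 228--266.
\item M. Bauer and O. Golinelli, 2000, {\em On the kernel of tree incidence
  matrices}, J. Integer Sequences {\bf 3}, Article 00.1.4,
  arXiv:cond-mat/0003049.
\item S. Bhamidi, S.N. Evans and A. Sen, 2012, {\em Spectra of large random
  trees}, J. Theoret. Probab. {\bf 25}, 613--654, arXiv:0903.3589.
\item K. Dadedzi and S. Wagner, 2024, {\em On the distribution of eigenvalues
  of increasing trees}, Discrete Math. {\bf 347}, 113762, arXiv:2208.05575.
\item D.R. DeFord and D.N. Rockmore, 2019, {\em On the spectrum of finite,
  rooted homogeneous trees}, arXiv:1903.07134.
\item O. Golinelli, 2003, {\em Statistics of delta peaks in the spectral
  density of large random trees}, arXiv:cond-mat/0301437.
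\item G.R. Grimmett, 1980, {\em Random labelled trees and their branching
  networks}, J. Austral. Math. Soc. Ser. A {\bf 30}, 229--237.
\item D.P. Jacobs and V. Trevisan, 2011, {\em Locating the eigenvalues of
  trees}, Linear Algebra Appl. {\bf 434}, 81--88.
\item C.R. Johnson, A. Leal Duarte and C.M. Saiago, 2003, {\em The
  Parter--Wiener theorem: refinement and generalization}, SIAM J. Matrix
  Anal. Appl. {\bf 25}, 352--361.
\item S. Kirkpatrick and T.P. Eggarter, 1972, {\em Localized states of a
  binary alloy}, Phys. Rev. B {\bf 6}, 3598--3609.
\item C. McDiarmid, 1989, {\em On the method of bounded differences}, in
  Surveys in Combinatorics, London Math. Soc. Lecture Note Ser. {\bf 141},
  148--188.
\item J. Salez, 2015, {\em Every totally real algebraic integer is a tree
  eigenvalue}, J. Combin. Theory Ser. B {\bf 111}, 249--256, arXiv:1302.4423.
\item J. Salez, 2020, {\em Spectral atoms of unimodular random trees},
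  J. Eur. Math. Soc. {\bf 22}, 345--363, arXiv:1609.09374.
\end{itemize}

\end{document}
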